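\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\inter}{\operatorname{int}}

\title{\LARGE \bf
Lower Bounds for Verifying Near-Controllability of Bilinear Systems with Quadric Reduced Rank Hypersurfaces
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Near-controllability of a bilinear system with unconstrained inputs and a nearly transitive control Lie algebra can be verified algebraically when the reduced rank points form hyperplanes. The reduced rank hypersurface germ condition (RRHGC) is used to check this hypothesis. In this paper, we prove two lower bounds for any extension of this approach to curved hypersurfaces. Both hold for systems on $\R^n$ with $n$ triangular control matrices whose reduced rank set consists of two hyperplanes and a growing number of quadric cones. First, deciding near-controllability is $\exists\R$-hard, and hence NP-hard. Second, in dimension $n=3k+5$, every exact criterion given by polynomial equations and inequalities in the drift matrix has degree at least $3^k$. The same bounds hold for controllability. With hyperplanes only, degree one and polynomial time suffice for near-controllability, so the difficulty begins exactly at quadrics. An example illustrates the construction.
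\end{abstract}

\section{Introduction}

Controllability of a linear system is decided by the rank of one matrix. For nonlinear systems, Lie algebraic rank conditions in general decide only accessibility, and this gap is already present for bilinear systems with drift \cite{jurdjevic,elliott}. It is also a computational gap. Sontag \cite{sontag} proved that controllability is NP-hard for subsystems of bilinear systems, and Kawski \cite{kawski} proved a similar result for small-time local controllability of nonlinear systems. These results leave room for efficient tests when the control terms alone have full rank almost everywhere.

Zhao and Tie studied this nearly transitive situation in \cite{zt24,zt26}. The reduced rank points cut the state space into regions on which the controls act transitively, and the drift has to connect the regions. Their approach applies when the regions are separated by hyperplanes, and in \cite{source} they gave a complete algorithm for the RRHGC, which serves to exclude curved hypersurfaces. They also remarked in \cite{source} that curved hypersurfaces need not destroy near-controllability, although they complicate the proofs. It is thus natural to ask whether a better proof could remove the hyperplane hypothesis, at least for quadrics. Four of the five cases of \cite[Theorem 1]{source} are witnessed by quadrics.

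In this paper, we show that the complication belongs to the problem itself. We construct systems with $n$ states and $n$ triangular control matrices whose reduced rank sets consist of two hyperplanes and some quadric cones. For these systems, near-controllability is hard for the existential theory of the reals, $\exists\R$, a class that contains NP (Theorem~\ref{thm:hard}). Without any complexity assumption, every exact algebraic criterion has degree at least $3^{(n-5)/3}$ when $n=3k+5$ (Theorem~\ref{thm:degree}). These two lower bounds are the contribution of the paper. To our knowledge, no such bounds were known under a restriction on the degrees of the reduced rank hypersurfaces. To show that degree two is the threshold, we also give a self-contained treatment of the hyperplane case (Theorem~\ref{thm:hyper}), for which we claim no priority.

The construction uses invariant cones, a familiar obstruction to controllability \cite{boothby,castelani}, and the limiting technique of Jurdjevic and Kupka \cite{jk}. It reduces near-controllability to the question of whether a linear map sends one homogeneous cone \cite{vinberg} into another. That question is NP-hard for cones of positive semidefinite matrices \cite{gurvits}, but their boundaries have unbounded degree. For two Lorentz cones it has a semidefinite description \cite{hildebrand}. Our main step is to make it hard with quadric boundaries, by letting several Lorentz cones share one coordinate.

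Section II formulates the problem, treats the hyperplane case, and proves the lower bounds in the quadric case. Section III gives the polynomial-time algorithm for hyperplanes and an example with quadrics. Section IV contains concluding remarks.

\section{Analysis of Near-Controllability via Degree Classification}

\subsection{Problem Formulation}

Consider the system
\begin{equation}
    \dot x=\Big(A+\sum_{i=1}^r u_iB_i\Big)x,\quad x\in\R^n, \label{sys}
\end{equation}
with unconstrained piecewise constant inputs. Let $\mathcal S$ be its semigroup of transition matrices. Let $\mathfrak g$ be the Lie algebra generated by the $B_i$, and let $G$ be the connected group generated by the matrices $e^{tB_i}$. The \emph{reduced rank set} is
\[
    Z=\{x\in\R^n\mid \dim\mathfrak gx<n\}.
\]
We assume throughout that $\mathfrak g$ is \emph{nearly transitive}, by which we mean $Z\ne\R^n$. Then $Z$ is a proper algebraic cone, and the connected components of $\R^n\setminus Z$ are the open orbits of $G$.

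\begin{definition}[Near-Controllability]
System \eqref{sys} is nearly controllable if there are sets $\mathcal E,\mathcal F$ of measure zero such that every $\xi\notin\mathcal E$ can be steered to every $\eta\notin\mathcal F$. It is controllable if one can take $\mathcal E=\mathcal F=\{0\}$.
\end{definition}

In particular, near-controllability fails if a proper closed subset of $\R^n$ with nonempty interior is invariant under $\mathcal S$.

\begin{definition}[Algebraic Criterion]
Fix $B_1,\ldots,B_r$. An algebraic criterion of degree at most $D$ is a finite Boolean combination of conditions $P(A)>0$ and $P(A)=0$ that holds exactly when \eqref{sys} is nearly controllable. Here each $P$ is a real polynomial of degree at most $D$ in the entries of $A$.
\end{definition}

The number of polynomials is not restricted, and they may depend on the $B_i$ in any way.

Write $\xi\rightsquigarrow\eta$ if $\eta$ lies in the closure of $\mathcal S\xi$. This relation is transitive, and $\xi\rightsquigarrow M\xi$ for every $M$ in the closure $\overline{\mathcal S}$. The following lemma is standard.

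\begin{lemma}\label{lem:exact}
We have $G\subset\overline{\mathcal S}$. If $\xi\rightsquigarrow\eta$ and $\eta\notin Z$, then $\xi$ can be steered to $\eta$.
\end{lemma}

\begin{proof}
The first statement follows from $e^{tB_i}=\lim_{\tau\downarrow0}e^{\tau(A+(t/\tau)B_i)}$. The Lie algebra rank condition holds at $\eta$. By Krener's theorem \cite[Ch.~3]{jurdjevic}, applied in reversed time, the neighborhood $G\eta$ contains a nonempty open set of points that can be steered to $\eta$. Since $G\eta$ lies in the closure of $\mathcal S\xi$, this open set meets $\mathcal S\xi$.
\end{proof}

\begin{remark}
A matrix $B$ satisfies the RRHGC if the field $Bx$ is tangent to an irreducible homogeneous hypersurface of degree between $2$ and $n$ with a real regular point \cite{source}. Every $(n-1)$-dimensional irreducible component of $Z$ is $G$-invariant, and its equation divides a nonzero minor of degree $n$. Hence, if some $B\in\mathfrak g$ fails the RRHGC, all such components are hyperplanes.
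\end{remark}

\subsection{Hyperplane Case}

Suppose that $Z$ is a union of hyperplanes and an algebraic set of dimension at most $n-2$. The connected group $G$ preserves each of the finitely many hyperplanes in $Z$, and every invariant hyperplane lies in $Z$. Thus, as found in \cite{zt26}, the hyperplanes are the kernels of the common real left eigenvectors $\ell_1,\ldots,\ell_s$ of the $B_i$, taken up to scale.

Two common left eigenvectors, real or complex, with the same eigenvalues are proportional, because their ratio is constant on an open orbit. Hence $\ell_1,\ldots,\ell_s$ are linearly independent. Each \emph{pattern} $\epsilon\in\{\pm1\}^s$ defines a nonempty convex cell $\{x\mid\epsilon_i\ell_ix>0\text{ for all }i\}$. A set of codimension two does not disconnect a cell, so each cell with $Z$ removed is one orbit.

Call $i$ \emph{free} if $\ell_iA\notin\operatorname{span}\{\ell_1,\ldots,\ell_s\}$. Otherwise write
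\[
    \ell_iA=\sum_j a_{ij}\ell_j,
\]
and draw an arc $j\to i$ whenever $j\ne i$ and $a_{ij}\ne0$. A \emph{source component} of this digraph is a strongly connected component that no arc enters.

\begin{theorem}[Hyperplane Case]\label{thm:hyper}
In the hyperplane case, \eqref{sys} is nearly controllable if and only if no source component $C$, other than a free vertex, satisfies any of the following conditions:
\begin{itemize}
\item[(H1)] some pattern has $a_{ij}\epsilon_i\epsilon_j\ge0$ for all $i\ne j$ in $C$;
\item[(H2)] some pattern has $a_{ij}\epsilon_i\epsilon_j\le0$ for all $i\ne j$ in $C$;
\item[(H3)] the underlying simple graph of $C$ is a cycle, and $a_{ij}a_{ji}\ge0$ for all $i\ne j$ in $C$.
\end{itemize}
In particular, there is an algebraic criterion of degree one.
\end{theorem}

Conditions (H1) and (H2) describe invariant orthants \cite{boothby}, and (H3) describes monotone cyclic feedback \cite{mps}.

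\begin{proof}
Call an arc $j\to i$ \emph{violated} if $a_{ij}\epsilon_i\epsilon_j<0$. A \emph{move} changes the sign $\epsilon_i$ of a vertex $i$ that is free or is the head of a violated arc.

(Necessity) Let $C$ satisfy one of the conditions, and consider patterns on $C$. Under (H1), some pattern admits no move. Under (H2), some pattern is the result of no move. Under (H3), no move increases the number of violated edges of the cycle, and this number is not constant. In each case, some nonempty proper set of patterns is closed under moves. Let $U$ be the union of the corresponding closed orthants.

For constant inputs, $y=(\ell_ix)_{i\in C}$ satisfies $\dot y=(D+\sum_{i\ne j}a_{ij}E_{ij})y$, where $D$ is diagonal and the $E_{ij}$ are matrix units. For $t\ge0$, the matrices $e^{tD}$ and $I+ta_{ij}E_{ij}$ preserve $U$. By the Lie product formula, so does the flow. The preimage of $U$ therefore rules out near-controllability.

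(Sufficiency) Every move is realized by the drift. Indeed, there is a point $x$ with $\ell_ix=0$, with $\epsilon_j\ell_jx>0$ for $j\ne i$, and with $\epsilon_i\ell_iAx<0$. Near $x$, the flow of $A$ carries an open subset of the old cell into the new one. By Lemma~\ref{lem:exact}, it suffices to show that all patterns are mutually reachable by moves.

We use the following \emph{extension principle}. Let $\mathcal P=-\mathcal P$ be a set of patterns on a vertex set $R$ that are mutually reachable by moves inside $R$. If every vertex lies on a directed path from $R$, then all patterns with restriction in $\mathcal P$ are mutually reachable. To see this, adjoin one vertex at a time along an arc. The tail of the arc can be given either sign, so the head can be set at will, and the old vertices can be reset afterwards.

By this principle, we may assume that the digraph is a single component without free vertices, in which (H1)--(H3) fail. Some directed cycle has a negative product of coefficients, since otherwise the signs of walks from a fixed vertex would give (H1). Let $\gamma$ be a shortest such cycle, of length $L$. The \emph{level} $\rho$ of a pattern is the number of violated arcs of $\gamma$. It is odd, and every set of arcs of $\gamma$ of odd size is the violated set of exactly two opposite patterns on $\gamma$.

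A move along $\gamma$ pushes a violation to the next arc, or cancels two adjacent violations. If $\rho<L$, pushes lead from any placement of $\rho$ violations to any other: gather them in a block, shift the block, and spread it out. Pushing every violation once around $\gamma$ flips each vertex $\rho$ times, which negates the pattern on $\gamma$. By the extension principle, all patterns of a given level $\rho<L$ are mutually reachable. By cancellation, every pattern reaches level one.

Suppose that $\rho+2<L$. We claim that there are an arc $j\to i$ with $i\in\gamma$ and a pattern of level $\rho$ that violates this arc but neither arc of $\gamma$ at $i$. Flipping $i$ then gives level $\rho+2$. If $\gamma$ misses a vertex, take an arc entering $\gamma$ and choose $\epsilon_j$ suitably. Otherwise, note that there is no negative $2$-cycle because $L\ge4$. Since (H3) fails, some arc $j\to i$ joins two vertices that are not neighbors on $\gamma$. The vertex $j$ divides the $L-2$ arcs of $\gamma$ away from $i$ into two nonempty paths. As $0<\rho<L-2$, the number of violations on the first path can have either parity, and one of the two choices violates $j\to i$.

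Hence every pattern of level less than $L$ is reachable from all patterns. Level $L$ occurs only for odd $L\ge3$, so these are at least three quarters of all patterns. Negating all $a_{ij}$ reverses the moves, exchanges (H1) with (H2), and preserves (H3). Thus at least three quarters of the patterns reach all patterns. Some pattern has both properties, which proves sufficiency.

Finally, the conditions depend only on the signs of the coordinates of the $\ell_iA$ in a fixed basis extending $\ell_1,\ldots,\ell_s$. These coordinates are linear in $A$.
\end{proof}

\subsection{Quadric Case}

For $m,p\ge1$, let $V_{m,p}$ be the space with coordinates
\[
    (a,b_1,\ldots,b_m,c_1,\ldots,c_m),\quad a,c_j\in\R,\quad b_j\in\R^p,
\]
and put $q_j=ac_j-|b_j|^2$. Let $H_{m,p}$ be the group generated by the positive scalars and by the maps
\begin{align}
    (b_j,c_j)&\mapsto(\lambda b_j,\ \lambda^2c_j), \label{scale}\\
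    (b_j,c_j)&\mapsto(b_j+a\beta,\ c_j+2\beta^Tb_j+a|\beta|^2), \label{shear}
\end{align}
where $\lambda>0$, $\beta\in\R^p$, and the other coordinates are fixed. Its Lie algebra has a basis consisting of the identity and the fields
\[
    D_j=b_j^T\partial_{b_j}+2c_j\partial_{c_j},\quad
    U_{ji}=a\,\partial_{b_{ji}}+2b_{ji}\partial_{c_j}.
\]
These are $\dim V_{m,p}$ lower triangular matrices with entries in $\{0,1,2\}$. Since
\[
    \det\begin{bmatrix}aI_p&b_j\\2b_j^T&2c_j\end{bmatrix}=2a^{p-1}q_j,
\]
the determinant of the basis fields is $\pm2^ma^{1+m(p-1)}\prod_jq_j$. Consequently, the interior of the closed convex cone
\[
    K_{m,p}=\{a\ge0,\ c_j\ge0,\ q_j\ge0\text{ for all }j\}
\]
is one orbit. We also need the following fact:
\begin{itemize}
\item[($*$)] The span of every nonzero orbit contains a $c_j$-axis.
\end{itemize}
To verify it, apply $U_{11}^2$ if $a\ne0$, apply $U_{ji}$ if $a=0$ and $b_{ji}\ne0$, and apply a suitable $D_j$ otherwise.

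We use two such blocks. Write $V,H,K$ for the objects with indices $(m,1)$, and $V',H',K'$ for those with indices $(1,p)$. The state is $(x,z)\in V\oplus V'$, where $x=(a,b,c)$ and $z=(a',b',c')$, so $n=2m+p+3$. The control matrices are the $n$ basis matrices of the two blocks. Thus $G=H\times H'$, and $Z$ is given by
\begin{equation}
    a\,a'\,(a'c'-|b'|^2)\prod_{j=1}^m(ac_j-b_j^2)=0. \label{Z}
\end{equation}
It consists of two hyperplanes and $m+1$ irreducible quadric cones.

To define the drift, identify $z\in V'$ with the affine function
\[
    z(y)=\frac{a'+c'}2+\frac{a'-c'}2\,y_0+\sum_{i=1}^pb'_iy_i
\]
on $\R^{p+1}$. Let $\mathbb S$ be the unit sphere of $\R^{p+1}$. Then $z\in K'$ if and only if $z\ge0$ on $\mathbb S$, and $z\in\inter K'$ if and only if $z>0$ on $\mathbb S$. Choose affine functions $w,f_j,v_j$ with $v_j>0$ on $\mathbb S$, and let $e\in\inter K$ be the point with $a=c_j=1$ and $b_j=0$. Set
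\begin{equation}
\begin{aligned}
    A(x,z)&=\big(z(0)\,e,\ \Phi x\big),\\
    \Phi x&=aw+\sum_{j=1}^m(2b_jf_j+c_jv_j).
\end{aligned}\label{drift}
\end{equation}
We call the resulting system the \emph{quadric system} associated with the expression
\begin{equation}
    F(y)=w(y)-\sum_{j=1}^m\frac{f_j(y)^2}{v_j(y)}. \label{F}
\end{equation}

\begin{theorem}[Quadric Systems]\label{thm:quadric}
If $F\ge0$ on $\mathbb S$, then the quadric system is not nearly controllable. Otherwise, it is controllable.
\end{theorem}

\begin{proof}
For $y\in\mathbb S$, the minimum of $(\Phi x)(y)$ over $x\in K$ with $a=1$ is attained at $c_j=b_j^2$ and $b_j=-f_j(y)/v_j(y)$, and it equals $F(y)$. Hence $F\ge0$ on $\mathbb S$ if and only if $\Phi K\subset K'$.

Suppose that $\Phi K\subset K'$. Then $A$ maps $K\times K'$ into itself, and so does $e^{tA}$ for $t\ge0$. This cone is also $G$-invariant. By the Lie product formula it is $\mathcal S$-invariant, so near-controllability fails.

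Suppose now that $\Phi K\not\subset K'$.

\emph{Step 1: Two shears.} Let $\Lambda=\operatorname{diag}(I,\lambda I)\in G$ and $t\ge0$. As $\lambda\to\infty$, the matrices $\Lambda^{\pm1}e^{(t/\lambda)A}\Lambda^{\mp1}$ converge to the maps sending $(x,z)$ to $(x,z+t\Phi x)$ and to $(x+tz(0)e,z)$. Both limits lie in $\overline{\mathcal S}$. Conjugating them by elements of $G$ gives
\begin{align}
    (x,z)&\rightsquigarrow(x,\ z+t\,h'\Phi hx), \label{movez}\\
    (x,z)&\rightsquigarrow(x+t\,(h'z)(0)\,he,\ z) \label{movex}
\end{align}
for all $h\in H$ and $h'\in H'$.

\emph{Step 2: The available translations.} Let $\Omega$ be the closed convex cone generated by $H'\Phi K$. It contains $v_1\in\inter K'$, and hence $K'$. We claim that it contains the half-space $a'\ge0$.

Let $\omega_1a'+\omega_2^Tb'+\omega_3c'$ be a linear form that is nonnegative on $\Omega$. Then $\omega_3\ge0$. If $\omega_3>0$, letting $\lambda\to\infty$ in \eqref{scale} shows that $c'\ge0$ on $\Omega$. By \eqref{shear}, we then have $c'+2\beta^Tb'+a'|\beta|^2\ge0$ on $\Omega$ for all $\beta$. This means $\Omega\subset K'$, a contradiction. So $\omega_3=0$, and evaluation at the points $(1,\beta,|\beta|^2)\in K'$ gives $\omega_2=0$ and $\omega_1\ge0$. The claim follows by separation.

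Since $\inter K$ is one orbit, \eqref{movez} and \eqref{movex} yield the following rules, where $\sigma=\pm1$.
\begin{itemize}
\item[(M1)] If $x\in\sigma\inter K$, then any vector of $\sigma\Omega$ can be added to $z$.
\item[(M2)] For every $z\ne0$, there is a sign $\sigma$ such that any vector of $\sigma K$ can be added to any $x$. If $z(0)\ne0$, one can take $\sigma$ to be its sign.
\end{itemize}
For (M2), note that $(h'z)(0)\ne0$ for some $h'$, by ($*$).

\emph{Step 3: Approximate steering.} Let
\[
    \mathcal X=(\inter K\cup-\inter K)\times V'.
\]
On $\mathcal X$, rule (M1) changes $c'$ at will, so $z(0)$ can be given either sign. Rule (M2) then moves $x$ from $\sigma\inter K$ to any point of $-\sigma\inter K$, after which $c'$ can be restored. Thus $x$ can be moved freely in $\inter K\cup-\inter K$ with $z$ unchanged. Since $\Omega\cup-\Omega=V'$, any two points of $\mathcal X$ are related by $\rightsquigarrow$.

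If $z\ne0$, rule (M2) gives
\[
    (x-\sigma te,z)\rightsquigarrow(x,z)\rightsquigarrow(x+\sigma te,z),
\]
and both ends lie in $\mathcal X$ for large $t$. If $z=0$ and $x\ne0$, then ($*$) and $v_j\ne0$ give an $h$ with $\Phi hx\ne0$, so \eqref{movez} makes $z$ nonzero. Points outside $Z$ have $z\ne0$. Hence $\xi\rightsquigarrow\eta$ for all $\xi\ne0$ and all $\eta\notin Z$.

\emph{Step 4: Exact steering.} By Lemma~\ref{lem:exact}, every nonzero point can be steered to every point outside $Z$. The matrix $J=\operatorname{diag}(I,-I)$ satisfies $JAJ=-A$ and $JB_iJ=B_i$, so $J\mathcal SJ=\mathcal S^{-1}$ and $JZ=Z$. Therefore every point outside $Z$ can also be steered to every nonzero point, and the system is controllable.
\end{proof}

Every fraction in \eqref{F} has a minus sign, and its denominator is only affine. Nevertheless, such expressions can encode multiplication. Call a polynomial \emph{simple} if it has the form $g=y_i\varphi-\psi$, where $\varphi$ and $\psi$ are affine with rational coefficients. Affine polynomials are included by taking $\varphi=0$. Put
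\[
    \widehat g=\frac{15\,g^2}{(2+y_i)(4+y_i)}.
\]
On $\mathbb S$, we have $\widehat g\ge g^2$, and $\widehat g$ vanishes wherever $g$ does.

\begin{lemma}\label{lem:simple}
For a simple polynomial $g$, one can compute in polynomial time an expression \eqref{F} with rational coefficients that equals $\widehat g$ on $\mathbb S$.
\end{lemma}

\begin{proof}
The Cauchy--Schwarz identity
\[
    \frac{X^2}{S}+\frac{Y^2}{T}-\frac{(X+Y)^2}{S+T}
    =\frac{(XT-YS)^2}{ST(S+T)}
\]
gives
\[
    \frac{\widehat g}{30}=\frac{\varphi^2}{2}
    +\frac{(\varphi+\psi/2)^2}{2+y_i}
    -\frac{(2\varphi+\psi/2)^2}{4+y_i}.
\]
Expressions \eqref{F} are closed under sums and positive multiples, and the last term already has this form. It remains to represent $+f^2/v$ for affine $f$ and for $v=2$ or $v=2+y_i$. In these two cases, respectively, let
\[
    Q=4+4|y|^2,\qquad Q=5+8y_i+5y_i^2+3\sum_{l\ne i}y_l^2.
\]
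Then $Q=2v^2$ on $\mathbb S$. As a quadratic form in $(1,y)$, $Q$ has least eigenvalue at least one. Let $M$ be one plus the sum of the squared coefficients of $f$. The form $MQ-f^2$ is positive definite, so Gaussian elimination writes it as $\sum_ld_lf_l^2$ with rational $d_l>0$ and rational affine $f_l$. On $\mathbb S$, we obtain
\[
    \frac{f^2}{v}=2Mv-\sum_l\frac{f_l^2}{v/d_l},
\]
as required.
\end{proof}

We use two published results.
\begin{itemize}
\item[(F1)] Deciding whether integer polynomials of degree at most two have a common zero in the unit ball is $\exists\R$-complete \cite[Lemma 3.9]{schaefer}.
\item[(F2)] Let $R$ be an integer polynomial of degree at most four in $\nu\ge2$ variables, whose coefficients are bounded in absolute value by some $T\ge2\nu+2$. If the minimum of $R$ on the closed unit ball is positive, then it is at least $(2^{4-\nu/2}\,T\,4^\nu)^{-\nu8^\nu}$ \cite[Theorem 1]{jpt}.
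\end{itemize}
Passing from equations to a strict inequality by such a bound and repeated squaring is a standard idea; see \cite{ss}.

\begin{theorem}[Computational Lower Bound]\label{thm:hard}
Deciding near-controllability, or controllability, of a quadric system with rational drift is $\exists\R$-hard under polynomial-time many-one reductions. In particular, it is NP-hard.
\end{theorem}

\begin{proof}
Take an instance of (F1) in $d$ variables. Introduce a vector $\zeta$ of unknowns $\xi_i$ and $\pi_{ij}$, where $0\le i,j\le d$, with the equations
\[
    \xi_i\xi_j-\pi_{ij}=0,\qquad 16\sum_{i=0}^d\pi_{ii}-1=0.
\]
Add the given equations evaluated at $(4\xi_1,\ldots,4\xi_d)$, with each product $\xi_i\xi_j$ replaced by $\pi_{ij}$. This yields simple integer equations $g_1=\cdots=g_N=0$, which are solvable if and only if the instance is. Every solution has $|\zeta|^2=\frac1{16}+\frac1{256}<\frac14$.

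Let $R=\sum_lg_l^2$. By (F2), we can compute an integer $k\ge1$, whose value is polynomially bounded in the input length, such that the equations are solvable whenever
\begin{equation}
    R(\zeta)<2^{-2^k}\quad\text{for some }|\zeta|\le1. \label{gap}
\end{equation}
Introduce further unknowns $\delta_0,\ldots,\delta_k$ and the simple polynomials
\[
    \chi_0=\delta_0-\tfrac12,\qquad
    \chi_{i}=\delta_{i}-\tfrac14\delta_{i-1}^2\quad(1\le i\le k).
\]
Their unique common zero $\theta$ satisfies $0<\theta_i\le2^{-2^i}$, and so $|\theta|^2\le\frac13$. For $y=(y_0,\zeta,\delta)\in\mathbb S$, define
\[
    F(y)=\sum_{l=1}^N\widehat g_l+16\sum_{i=0}^k\widehat\chi_i-\delta_k^2.
\]
By Lemma~\ref{lem:simple}, a quadric system for $F$ can be constructed in polynomial time. By Theorem~\ref{thm:quadric}, it suffices to show that $F$ takes a negative value on $\mathbb S$ if and only if the equations are solvable.

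If $\zeta$ is a solution, take $\delta=\theta$ and choose $y_0$ so that $y\in\mathbb S$. Then $F(y)=-\theta_k^2<0$.

Conversely, suppose that $F(y)<0$ with $y\in\mathbb S$. Then $R(\zeta)<\delta_k^2$, and $|\chi_i|<|\delta_k|/4$ for all $i$. We have $|\delta_0-\theta_0|=|\chi_0|$. Since all $\delta_i$ and $\theta_i$ lie in $[-1,1]$,
\[
    |\delta_{i}-\theta_{i}|\le|\chi_{i}|+\tfrac12|\delta_{i-1}-\theta_{i-1}|.
\]
It follows that $|\delta_k-\theta_k|\le|\delta_k|/2$, so $|\delta_k|\le2\theta_k$. Hence $R(\zeta)<4\cdot2^{-2^{k+1}}\le2^{-2^k}$, and \eqref{gap} holds.
\end{proof}

The second bound is unconditional. Its proof counts the branches of a sum of algebraic functions, as is done for sums of distances in \cite{nps}.

\begin{theorem}[Degree Lower Bound]\label{thm:degree}
Let $k\ge1$, and take the control matrices of the quadric systems with $m=k+1$ and $p=k$, so that $n=3k+5$. Every algebraic criterion for near-controllability contains a polynomial of degree at least $3^k$. The same holds for controllability.
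\end{theorem}

\begin{proof}
For parameters $\alpha\in\R^k$ and $\mu\in\R$, take
\begin{gather*}
    w=\mu+1,\qquad f_{k+1}=y_0,\qquad v_{k+1}=1,\\
    f_i=\alpha_i,\qquad v_i=2+y_i\qquad(1\le i\le k).
\end{gather*}
The drift \eqref{drift} is affine in $(\alpha,\mu)$, and on $\mathbb S$ we have
\[
    F(y)=\mu-\sum_{i=1}^k\Big(\frac{\alpha_i^2}{2+y_i}-y_i^2\Big).
\]
Here $(y_1,\ldots,y_k)$ ranges over the closed unit ball. Put
\[
    \phi(t)=4t-4t^3,\qquad \gamma(t)=8t^2-12t^4,
\]
and let $\alpha_i=\phi(t_i)$ with all $t_i$ small. The $i$th summand is concave on $[-1,1]$ because $|\alpha_i|<1$. Its derivative vanishes at $y_i=-2t_i^2$, where its value is $\gamma(t_i)$. For small $t$, these maximizers form a point of the unit ball. By Theorem~\ref{thm:quadric}, both controllability properties are then equivalent to
\begin{equation}
    \mu<\sum_{i=1}^k\gamma(t_i). \label{threshold}
\end{equation}

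Restrict the polynomials of a criterion to this family, and disregard those that vanish identically. At a point where equality holds in \eqref{threshold}, the truth value is not locally constant, so one of the remaining polynomials vanishes. Their product therefore vanishes at these points for all small $t$. Since $\R[t_1,\ldots,t_k]$ is an integral domain, one of them, a nonzero polynomial $P(\alpha,\mu)$, satisfies
\begin{equation}
    P\Big(\phi(t_1),\ldots,\phi(t_k),\sum_i\gamma(t_i)\Big)=0
    \quad\text{for all }t\in\R^k. \label{identity}
\end{equation}

The polynomial $\phi$ has simple zeros at $-1$, $0$ and $1$. For each of these zeros $\rho$, let $\tau_\rho$ be the local analytic inverse of $\phi$ with $\tau_\rho(0)=\rho$. For $\boldsymbol\rho\in\{-1,0,1\}^k$, define
\[
    \mu_{\boldsymbol\rho}(\alpha)=\sum_i\gamma\big(\tau_{\rho_i}(\alpha_i)\big).
\]
By \eqref{identity}, each $\mu_{\boldsymbol\rho}(\alpha)$ is a root of $P(\alpha,\cdot)$. Since $\gamma'(t)=4t\phi'(t)$, the gradient of $\mu_{\boldsymbol\rho}$ at the origin is $4\boldsymbol\rho$. These $3^k$ analytic functions are thus distinct. For generic small $\alpha$, their values are distinct and $P(\alpha,\cdot)$ is not the zero polynomial. Hence $\deg P\ge3^k$. Restriction to an affine family does not increase the degree, which completes the proof.
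\end{proof}

\begin{remark}
Rank and definiteness conditions are sign conditions on minors. Theorem~\ref{thm:degree} therefore excludes every exact test that is a Boolean combination of such conditions on matrices whose sizes, and whose degrees in $A$, are bounded by a polynomial in $n$. This includes matrices of polynomial size built from Lie brackets of polynomial length.
\end{remark}

\section{Algorithm and Example}

In this section, we first show that the hyperplane case can be decided in polynomial time for rational $A,B_1,\ldots,B_r$. The algorithm assumes the hypothesis of Section II.B and does not test it.

\textbf{Algorithm 1.}
\begin{enumerate}
\item Let $p_i$ be the square-free part of the characteristic polynomial of $B_i$. Compute the largest space $W$ of row vectors that is invariant under all $B_i$ and is annihilated by all $[B_i,B_j]$ and all $p_i(B_i)$.
\item Find a positive integer $t\le rn^2$ such that $B=\sum_it^iB_i$ has simple spectrum on $W$. Let $\ell_\lambda$ be its eigenvectors in $W\otimes\mathbb C$, chosen real for real $\lambda$.
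\item Take the real eigenvalues $\lambda$ as vertices. Mark $\lambda$ as free if $\ell_\lambda A\notin W\otimes\mathbb C$, or if $\ell_\lambda A$ has a nonzero coefficient on some $\ell_{\lambda'}$ with $\lambda'\notin\R$. Otherwise, record the signs of its coefficients.
\item Return YES if and only if (H1)--(H3) all fail on every source component other than a free vertex.
\end{enumerate}

Step 1 is rational linear algebra. On $W\otimes\mathbb C$, the $B_i$ commute and are diagonalizable, so this space is the span of all common complex left eigenvectors. Their tuples of eigenvalues are distinct, as shown in Section II.B. Each pair of tuples excludes at most $r$ values of $t$, so Step 2 succeeds. Each test in Step 3 involves at most two algebraic numbers, of degree at most $n$ and of polynomial bit size, and takes polynomial time \cite{bpr}. In Step 4, conditions (H1) and (H2) are checked by propagating signs along a spanning tree. Correctness follows from Theorem~\ref{thm:hyper}.

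The following example is the smallest system in Theorem~\ref{thm:degree}.

\textbf{Example 1.} Let $k=1$, so that $n=8$. The drift is
\begin{gather*}
    \dot a=\dot c_1=\dot c_2=\tfrac12(a'+c'),\qquad \dot b_1=\dot b_2=0,\\
    \dot a'=T+2b_2,\qquad \dot b'=c_1,\qquad \dot c'=T-2b_2,
\end{gather*}
where $T=(\mu+1)a+2\alpha b_1+2c_1+c_2$. By \eqref{Z}, the reduced rank set is
\[
    a\,a'\,(ac_1-b_1^2)(ac_2-b_2^2)(a'c'-b'^2)=0.
\]
Up to a scaling of coordinates, each of the three quadrics is the germ used in case (R1) of \cite{source}. Take $t=1/8$, so that $\alpha=\phi(t)=63/128$. By \eqref{threshold}, the system is controllable if
\[
    \mu<\gamma(1/8)=\frac{125}{1024},
\]
and it is not nearly controllable otherwise. For general small $\alpha$, the threshold is a root of the discriminant of
\[
    y^3+2y^2+\mu y+2\mu-\alpha^2
\]
with respect to $y$. This discriminant has degree three in $\mu$, in agreement with the proof of Theorem~\ref{thm:degree}.

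\section{Conclusion}

This paper examined how far the verification of near-controllability can be extended beyond the hyperplane hypothesis that the RRHGC is used to check. For nearly transitive systems with hyperplanes only, linear sign conditions and polynomial time suffice. Once quadrics are admitted, the problem is $\exists\R$-hard and exact algebraic criteria can require exponential degree, even for triangular control matrices. Unless P${}={}$NP, an efficient extension must therefore give up exactness or restrict more than the degrees of the hypersurfaces. In our construction, both the number of quadrics and the rank of one of them grow with $n$. Whether bounding either quantity restores polynomial time is not settled here.

\end{document}
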